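# Entropy Distance and the Whitening Time of Invertible Linear Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang introduced entropy distance as a one-number simplification of the "white" weight distribution of a random linear code. We ask how much whiteness can be recovered from this number. Fix a finite field $\mathbb F_q$ and $0<\epsilon<1$. Let $f$ be an invertible linear encoder of length $n$ whose entropy distance $h$ is at least a sufficiently large multiple of $\log n$. It is shown that if $f$ and $f^{-1}$ are applied alternately, with independent random monomial maps in between, then $\Theta(n/h)$ rounds are necessary and sufficient for whiteness up to a factor $q^{\epsilon n}$. If the transpose of $f$ also has entropy distance at least $h$, then $O(n/h)$ rounds reduce the factor to $\kappa_q+\epsilon$. The optimal constant $\kappa_q$ is $2,3,2$ for $q=2,3,4$, and $1$ for $q\ge5$. For $q\ge 5$, the input and output weights of a single encoder have maximal correlation $q^{-\Theta(h^*)}$, where $h^*$ is the smaller of the two entropy distances, again assumed to be at least a large multiple of $\log n$.

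## 1 Introduction

Many coding theorems use only one property of a random matrix: it sends each nonzero vector to a nearly uniform vector. This property makes the average weight distribution binomial, or "white". Distance is a much simpler criterion, but it records only that certain weights are absent.

Let $V=\mathbb F_q^n$ with $n\ge2$. Let $S_i$ be the set of vectors of Hamming weight $i$, and $s_i=\binom ni(q-1)^i$ its size. In this paper an *encoder* is an invertible linear map $f:V\to V$. Its *entropy distance*, defined by Yang [1], is
$$
d_E(f):=\min_{x\ne0}\log_q\big(s_{\mathrm{wt}(x)}\,s_{\mathrm{wt}(f(x))}\big).
$$
Yang obtained this notion by discarding most of the white condition. He showed that its largest value is $n+O(\log n)$, and left its significance for coding open.

Can the discarded information be recovered? More precisely, suppose that we know only the entropy distance of an encoder, and that we concatenate copies of it through random monomial maps. How many copies make the result white? We shall show that $O(n/d_E(f))$ copies suffice, up to a factor $q^{\epsilon n}$, once $d_E(f)$ exceeds a large multiple of $\log n$. When $f$ alternates with its inverse, this order is exact for every such encoder.

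Earlier results of this kind use much more knowledge of the encoder. Pfister and Siegel [3] described serial concatenation by a Markov chain on weights and studied its limit at fixed length. Asymptotic results for the accumulator [4], and for the accumulator alternated with its inverse [5], rely on its explicit weight enumerator. Yang et al. [2] obtained good joint spectra by using a random sparse inner encoder. Liu et al. [6] proved fast mixing of substitution-permutation networks whose linear layer has maximal branch number, a condition that requires the alphabet to grow with the length. Our results concern arbitrary encoders over a fixed field, including encoders of sublinear distance.

The main tools are two bounds on the joint distribution of input and output weights. Bounds on the weight distribution of a code from its distance or dual distance are usually obtained by the polynomial method (see, e.g., [7]). The opposite problem, showing that certain weight pairs must occur, is studied in [8]. Our first bound comes instead from a sunflower argument. Our second has exceptions at $q=2,3,4$, the fields singled out by the Gleason–Pierce–Ward theorem [9, Ch. 9].

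Section 2 defines the whitening time. Section 3 proves the bounds for a single encoder. Section 4 applies them to concatenations and gives examples showing sharpness. Section 5 concludes the paper.

We write
$$
\pi_i:=s_iq^{-n},\qquad \rho_i:=1-\frac{qi}{(q-1)n}\in[-1,1].
$$
Thus $\rho_i$ measures how far $i$ is from the typical weight. A *monomial map* permutes the coordinates and multiplies them by nonzero scalars. The encoder with the transposed matrix is denoted $f^{\mathsf T}$, and
$$
d_E^*(f):=\min\{d_E(f),d_E(f^{\mathsf T})\}.
$$
Note that $d_E(f^{-1})=d_E(f)<2n$. We fix a nontrivial additive character $\chi$ of $\mathbb F_q$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $q$, and on $\epsilon$ and $b$ in statements where these appear.

## 2 Motivation and Definition

For $1\le i,j\le n$, let $A_{ij}(f)$ be the number of $x\in S_i$ with $f(x)\in S_j$. Define the matrix $T(f)$ by
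$$
T_{ij}(f):=\frac{A_{ij}(f)}{\sqrt{s_is_j}}\in[0,1].
$$
Then $T(f^{-1})=T(f)^{\mathsf T}$, and both matrices fix the column vector $u:=(\sqrt{\pi_i})_{i=1}^n$.

**Definition 2.1.** For a random encoder $F$ and $1\le b\le n$, put
$$
\alpha_b(F):=q^{bn}\max \Pr\{F(x_1)=y_1,\dots,F(x_b)=y_b\},
$$
where $x_1,\dots,x_b$ are linearly independent and $y_1,\dots,y_b$ are arbitrary. We call $F$ *white up to a factor* $\alpha$ if $\alpha_1(F)\le\alpha$.

The quantity $\alpha_1$ is a variant of the spectrum ratio in [2]. The next proposition relates it to the white condition of [1] and to entropy distance.

**Proposition 2.2.** *Let $\alpha_1(F)\le\alpha$.*

1. *For every $[n,k]$ linear code $C$ and every $i\ge1$, the expected number of words of weight $i$ in $F(C)$ is at most $\alpha q^{k-n}s_i$.*
2. *For every $h$, we have $\Pr\{d_E(F)<h\}\le\alpha n^2q^{h-n}$.*

**Definition 2.3.** The *concatenation* of encoders $f_1,\dots,f_t$ is
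$$
F=M_t\circ f_t\circ M_{t-1}\circ\cdots\circ M_1\circ f_1\circ M_0,
$$
where the $M_l$ are independent uniform monomial maps. For $0<\epsilon<1$, the *whitening time* $\tau_\epsilon(f)$ is the least even $t\ge2$ such that the concatenation of the $t$ encoders $f,f^{-1},\dots,f,f^{-1}$ is white up to a factor $q^{\epsilon n}$.

**Proposition 2.4.** *Let $F$ be the concatenation of $f_1,\dots,f_t$. For nonzero $x\in S_i$ and $y\in S_j$,*
$$
\Pr\{F(x)=y\}=\frac{[T(f_1)\cdots T(f_t)]_{ij}}{\sqrt{s_is_j}}. \tag{1}
$$
*Moreover, $\tau_\epsilon(f)\ge(1-\epsilon)n/d_E(f)$ for every encoder $f$.*

This lower bound comes from a single pair $(x,f(x))$ being used back and forth. Our task is to show that no larger family of pairs can slow the process by more than a constant factor. Both propositions are proved in Appendix B.

## 3 Joint Weight Distribution of a Single Encoder

Our first bound says that an encoder cannot match a large part of an atypical sphere with a large part of another sphere.

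**Theorem 3.1.** *For every encoder $f$ with $h=d_E(f)$ and all $1\le i,j\le n$,*
$$
T_{ij}(f)\le Kn\exp\{-ch(\rho_i^2+\rho_j^2)\}.
$$

For comparison, $T_{ij}\ge q^{-h/2}$ at a pair of weights attaining the entropy distance.

Since $T_{ij}\le1$, by decreasing $c$ we may assume that $h\ge K_0\ln n$ for a large constant $K_0$. We keep this assumption until the theorem is proved. Put $\bar i:=\min\{i,n-i\}$ if $q=2$, and $\bar i:=i$ otherwise. Let
$$
d:=\min\{\bar i+\bar j: A_{ij}(f)>0\}.
$$
Then $\mathrm{wt}(x)+\mathrm{wt}(f(x))\ge d$ for $x\neq0$. Because $s_i=s_{\bar i}$, we also have
$$
q^h\le\binom{2n}d(q-1)^d\le(2eqn/d)^d. \tag{2}
$$
We choose $K_0$ so that this forces $d\ge100$.

**Lemma 3.2.** *There is a constant $c_1\in(0,1/4]$ with the following property. If $d/3\le w\le c_1h$ and $X$ is uniform on $S_w$, then for every $y\in V$,*
$$
\Pr\{\mathrm{wt}(y+f(X))\le2w\}\le e^{-c_1h}.
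$$

*Proof.* Let $v=\lfloor d/100\rfloor$ and $m=\lfloor w/v\rfloor\ge w/(2v)$. Take independent vectors $X_1,\dots,X_m$ uniform on $S_v$ and $X_0$ uniform on $S_{w-mv}$. Since $w\le n/2$, their supports are disjoint with probability at least $2^{-w}$. Conditioned on this event, their sum is uniform on $S_w$.

The set $f(S_v)$ has minimum distance at least $d-2v\ge d/2$, and $md/2\ge16w$. Apply Lemma A.1 with $k=2w$ and $D=d/2$, conditionally on $X_0$. It bounds the probability in question by
$$
2^w(w+1)e^{110qw}s_v^{-1/2}.
$$
By (2) and $d\le2n$, we have $s_v\ge(100n/d)^{d/200}\ge e^{ch}$. A sufficiently small $c_1$ completes the proof. ∎

Define
$$
W_f(z,\beta):=\sum_{x\in V}z^{\mathrm{wt}(x)}\beta^{\mathrm{wt}(f(x))},\qquad
\zeta:=\frac{c_1h}{10q^3},\qquad z_0:=\frac{\zeta}{(q-1)n}.
$$
Note that $qz_0\le1/10$.

**Lemma 3.3.** *For $0\le\beta\le1$, we have $W_f(z_0,\beta)\le3\,(1+(q-1)z_0\beta^2)^n$.*

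*Proof.* The vectors with $\mathrm{wt}(f(x))\ge2\,\mathrm{wt}(x)$ contribute at most $(1+(q-1)z_0\beta^2)^n$. They include all vectors of weight at most $d/3$. By Lemma 3.2, the other vectors of weight at most $c_1h$ contribute at most $e^{-c_1h}(1+(q-1)z_0)^n\le1$. The vectors of weight greater than $c_1h$ contribute at most $e^{-c_1h}(1+e(q-1)z_0)^n\le1$. ∎

These lemmas concern sparse inputs. A positive definite kernel transfers them to all weights.

*Proof of Theorem 3.1.* Let $\mu_i$ be the law of one coordinate of a uniform vector in $S_i$. Then $\rho_i=\mu_i(0)-\mu_i(1)$. Put
$$
\beta_i:=\sum_{a\in\mathbb F_q}\sqrt{\mu_i(a)\mu_i(a+1)}=1-\Big(\sqrt{\mu_i(0)}-\sqrt{\mu_i(1)}\Big)^2 .
$$
We shall use
$$
1-\beta_i\ge\rho_i^2/2,\qquad \beta_i^2\ge\bar i/(q^2n). \tag{3}
$$
The first inequality follows from $\mu_i(0)+\mu_i(1)\le1$. For the second, $\beta_i^2=4i(n-i)/n^2$ if $q=2$, and $\beta_i^2\ge\mu_i(1)\max_a\mu_i(a)\ge\mu_i(1)/q$ otherwise. Replacing $f$ by $f^{-1}$ if necessary, we assume $\beta_j\le\beta_i$.

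Consider the unit vectors $g(x)=\sqrt{\mu_i^n(x)}$ and $g'(x)=\sqrt{\mu_j^n(f(x))}$ in $\mathbb R^V$. The binomial law with parameters $n$ and $i/n$ has mode $i$. Hence $\mu_i^n(S_i)\ge1/(n+1)$, and
$$
T_{ij}\le(n+1)\langle g,g'\rangle. \tag{4}
$$

For $0<z<1$, let $G$ be the matrix with entries $z^{\mathrm{wt}(x-x')}$. It is the $n$th tensor power of $(1-z)I+zJ$, where $J$ is the $q\times q$ all-one matrix. This factor is positive definite, with inverse
$$
\frac1{1-z}\Big(I-\frac z{1+(q-1)z}J\Big).
$$
We have $\langle g',Gg'\rangle=W_f(z,\beta_j)$ and $\big(\sum_a\sqrt{\mu_i(a)}\big)^2=1+(q-1)\beta_i$. The Cauchy–Schwarz inequality therefore gives
$$
\langle g,g'\rangle^2\le\langle g',Gg'\rangle\langle g,G^{-1}g\rangle
=W_f(z,\beta_j)\left(1-\frac{(q-1)z(\beta_i-z)}{(1-z)(1+(q-1)z)}\right)^n. \tag{5}
$$

*Case 1: $\beta_i\ge1/2$.* Take $z=z_0$ and $\beta=\max\{\beta_j,1/2\}$. Replacing both $\beta_i$ and $\beta_j$ by $\beta$ can only increase the right side of (5). By Lemma 3.3,
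$$
\langle g,g'\rangle^2\le3\left(1-\frac{(q-1)z_0(1-\beta^2)}{1+(q-1)z_0}\right)^n\left(1+\frac{(q-1)z_0(1-\beta)}{1-z_0}\right)^n\le3e^{-\zeta(1-\beta)/4}.
$$
The last step uses $1+\beta\ge3/2$ and $qz_0\le1/10$. By (3), $1-\beta\ge(1-\beta_j)/2\ge(\rho_i^2+\rho_j^2)/8$, so (4) gives the claim.

*Case 2: $2qz_0\le\beta_i^2<1/4$.* Take $z=z_0/(2\beta_i)\le\beta_i/(4q)$. Since $z\beta_i=z_0/2$ and $z,\beta_i\le1/2$, all $w,w'\ge0$ satisfy
$$
z^w\beta_i^{w'}\le\max\{z_0^w2^{-w'},\,2^{-w}z_0^{w'}\}.
$$
Applying Lemma 3.3 to $f$ and $f^{-1}$, we get
$$
W_f(z,\beta_j)\le W_f(z_0,\tfrac12)+W_{f^{-1}}(z_0,\tfrac12)\le6e^{\zeta/4}.
$$
Both $z/\beta_i$ and $(q-1)z$ are at most $1/8$, so the last factor of (5) is at most $e^{-7\zeta/18}$. Thus $\langle g,g'\rangle^2\le6e^{-\zeta/8}$, and (4) gives the claim.

*Case 3: $\beta_i^2<2qz_0$.* By (3), both $\bar i$ and $\bar j$ are at most $2q^3\zeta\le c_1h$. Passing to $f^{-1}$ if necessary, assume $w:=\bar i\ge\bar j$. If $A_{ij}>0$, then $w\ge d/2$. Since $S_i$ and $S_j$ are translates of $S_{\bar i}$ and $S_{\bar j}$, Lemma 3.2 gives $A_{ij}\le e^{-c_1h}s_i$. Together with $A_{ij}\le s_j$, this yields $T_{ij}\le e^{-c_1h/2}$. ∎

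Theorem 3.1 says nothing when both weights are typical. In that range the transpose supplies the missing information. Define
$$
\kappa_2=2,\qquad\kappa_3=3,\qquad\kappa_4=2,\qquad\kappa_q=1\quad(q\ge5).
$$

**Theorem 3.4.** *Let $\epsilon>0$. For every encoder $f$ with $h=d_E^*(f)$ and all $1\le i,j\le n$,*
$$
T_{ij}(f)\le(\kappa_q+\epsilon)\sqrt{\pi_i\pi_j}+Kn^4e^{-ch}.
$$
*If $q\ge5$, then $\big|T_{ij}(f)-\sqrt{\pi_i\pi_j}\big|\le Kn^4e^{-ch}$.*

*Proof.* We may assume $h>0$. Let $\eta>0$ be a small constant, chosen below. If $|\rho_j|>\eta$, both claims follow from Theorem 3.1 and Hoeffding's bound $\pi_j\le e^{-n\rho_j^2/2}$. So suppose $|\rho_j|\le\eta$. Let $X$ be uniform on $S_i$ and put $p_l=\Pr\{\mathrm{wt}(f(X))=l\}$. Then
$$
T_{ij}=p_j\sqrt{\pi_i/\pi_j}. \tag{6}
$$

*Step 1: the generating function.* Write $\omega_a=\mathbb E\,\chi(\xi\cdot X)$ for $\xi\in S_a$. Parseval's identity gives $\sum_as_a|\omega_a|^2=1/\pi_i$, so $|\omega_a|\le(s_a\pi_i)^{-1/2}$. For $k\ge1$, Theorem 3.1 applied to $f^{\mathsf T}$ yields
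$$
\Big|\sum_{\xi\in S_k}\mathbb E\,\chi(\xi\cdot f(X))\Big|
=\Big|\sum_{a=1}^nA_{ka}(f^{\mathsf T})\,\omega_a\Big|
\le Kn^2\sqrt{s_k/\pi_i}\;e^{-ch\rho_k^2}. \tag{7}
$$
For $z\in\mathbb C$, put $\phi_0=(1+(q-1)z)/q$ and $\phi_1=(1-z)/q$. Then
$$
z^{\mathrm{wt}(y)}=\sum_{k=0}^n\phi_0^{n-k}\phi_1^k\sum_{\xi\in S_k}\chi(\xi\cdot y), \tag{8}
$$
and the term $k=0$ equals $\sum_l\pi_lz^l$. Define
$$
N:=\Big(\frac{1+(q-1)|z|^2}q\Big)^n,\qquad
\varrho(z):=\frac{2\operatorname{Re}z+(q-2)|z|^2}{1+(q-1)|z|^2}.
$$
The numbers $s_k|\phi_0|^{2(n-k)}|\phi_1|^{2k}/N$ form the binomial law with success probability $(1-1/q)(1-\varrho(z))$. By Hoeffding's bound, the $k$th of them is at most $e^{-n(\rho_k-\varrho(z))^2/2}$. Since $h<2n$ and $\rho_k^2+(\rho_k-\varrho)^2\ge\varrho^2/2$, it follows from (7) and (8) that
$$
\Big|\sum_{l=0}^n(p_l-\pi_l)z^l\Big|\le Kn^3\sqrt{N/\pi_i}\;e^{-ch\varrho(z)^2}.
$$

Now take $|z|=r$, where $r^2=(1-\rho_j)/(1+(q-1)\rho_j)$. For small $\eta$, the number $\lambda:=\ln r$ satisfies $|\lambda|\le K\eta$. The numbers $\pi_lr^{2l}/N$ form the binomial law with success probability $j/n$. Consequently
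$$
\pi_lr^{2(l-j)}\le\pi_j\quad\text{for all }l,\qquad N\le(n+1)\pi_jr^{2j}. \tag{9}
$$
Thus $\Lambda(\theta):=\sum_l(p_l-\pi_l)(re^{\mathrm i\theta})^{l-j}$ satisfies
$$
|\Lambda(\theta)|\le Kn^4\sqrt{\pi_j/\pi_i}\;\exp\{-ch\,\varrho(re^{\mathrm i\theta})^2\}, \tag{10}
$$
with constants independent of $\eta$. On the unit circle,
$$
\varrho(e^{\mathrm i\theta})=\frac{2\cos\theta+q-2}q .
$$

*Step 2: $q\ge5$.* Here $\varrho(e^{\mathrm i\theta})\ge1/5$, so $\varrho(re^{\mathrm i\theta})\ge1/10$ if $\eta$ is small. The average of $\Lambda$ over the circle is $p_j-\pi_j$. The two-sided bound follows from (6) and (10).

*Step 3: $q\le4$.* Now $\varrho(e^{\mathrm i\theta})$ vanishes exactly at $\pm\theta_q$, where $\theta_q=\pi/2,\ 2\pi/3,\ \pi$ for $q=2,3,4$. We avoid these angles by a Fejér majorant, as in Esseen's concentration inequality [10].

Fix $0<a<\theta_q$, and let $\Theta$ be the sum of two independent uniform variables on $[-a/2,a/2]$. If $q=2$, add to $\Theta$ an independent uniform element of $\{0,\pi\}$. The function $\psi(m):=\mathbb E\,e^{\mathrm im\Theta}$ is nonnegative on $\mathbb Z$, and $\psi(0)=1$. By Fourier inversion, $\sum_m\psi(m)$ equals $\pi/a$ for $q=2$ and $2\pi/a$ for $q=3,4$. Choose $a$ so that this sum is at most $\kappa_q+\epsilon$.

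Write $m=l-j$. Positivity and (9) give
$$
p_j\le\sum_lp_l\,\psi(m)r^{2m}e^{-m^2/(2h)}
\le(\kappa_q+\epsilon)\pi_j+\sum_l(p_l-\pi_l)\psi(m)r^{2m}e^{-m^2/(2h)} .
$$
Let $Z$ be a centered normal variable of variance $1/h$, independent of $\Theta$. Then
$$
r^me^{-m^2/(2h)}=e^{\lambda^2h/2}\,\mathbb E\,e^{\mathrm iZ(m-\lambda h)},
$$
so the last sum is at most $e^{\lambda^2h/2}\,\mathbb E|\Lambda(\Theta+Z)|$.

The support of $\Theta$ is compact and avoids $\pm\theta_q$ modulo $2\pi$. Hence there is $\gamma=\gamma(q,\epsilon)>0$ such that $|\varrho(re^{\mathrm i(\Theta+Z)})|\ge\gamma$ whenever $|Z|\le\gamma$ and $|\lambda|\le\gamma$. Also $\Pr\{|Z|>\gamma\}\le2e^{-\gamma^2h/2}$. By (10), for small $\eta$,
$$
p_j\le(\kappa_q+\epsilon)\pi_j+Kn^4\sqrt{\pi_j/\pi_i}\;e^{(\lambda^2/2-c_2)h},
$$
where $c_2>0$ does not depend on $\eta$. Choose $\eta$ so small that also $\lambda^2\le c_2$, and apply (6). ∎

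Theorem 3.4 gives entropy distance a statistical meaning. Let $X$ be uniform on $V\setminus\{0\}$. Let $\sigma(f)$ be the *maximal correlation* of $\mathrm{wt}(X)$ and $\mathrm{wt}(f(X))$, that is, the largest correlation between a function of one and a function of the other. Equivalently, $\sigma(f)$ is the operator norm of $T(f)-\Pi$, where $\Pi$ is the orthogonal projection onto the span of $u$.

**Corollary 3.5.** *If $q\ge5$ and $h=d_E^*(f)\ge K\ln n$, then*
$$
\tfrac12q^{-h}\le\sigma(f)\le q^{-ch}.
$$

*Proof.* The matrix $\Pi-uu^{\mathsf T}$ has norm $q^{-n}$, so the upper bound follows from Theorem 3.4.

For the lower bound, let $\mathcal R$ be the space of functions on $V$ that depend only on weight, vanish at $0$, and sum to zero. Then $\sigma(f)$ is the maximum of $|\langle g,g'\circ f\rangle|$ over unit vectors $g,g'\in\mathcal R$. The unitary Fourier transform preserves $\mathcal R$ and turns composition with $f$ into composition with $(f^{\mathsf T})^{-1}$. Hence $\sigma(f)=\sigma(f^{\mathsf T})$, and we may assume $h=d_E(f)$.

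The $(i,j)$ entry of $T(f)-\Pi$ is
$$
\frac1{\sqrt{s_is_j}}\Big(A_{ij}-\frac{s_is_j}{q^n-1}\Big).
$$
If $q^h\le(q^n-1)/2$, this is at least $\frac12q^{-h/2}$ at a pair attaining $d_E(f)$. Otherwise, use the entry $(1,1)$. We have $A_{11}=0$ because $q^h>s_1^2$, so this entry has absolute value $s_1/(q^n-1)\ge\frac12q^{-h}$. ∎

## 4 Whitening Time of Linear Encoders

We first assume nothing about the transposes. The following bound holds for any fixed number of linearly independent inputs.

**Theorem 4.1.** *Let $F$ be the concatenation of $t$ encoders, each of entropy distance at least $h>0$. For $1\le b\le n$,*
$$
\log_q\alpha_b(F)\le bn\,e^{-c(t-1)h/n}+K\,\frac nh\ln n .
$$

*Proof.* View linearly independent $b$-tuples as $b\times n$ matrices of rank $b$. An orbit $O$ of such matrices under monomial maps is determined by the number of columns in each class of $\mathbb F_q^b$ under nonzero scalars. So there are at most $(n+1)^{q^b}$ orbits. Put $\pi_O=|O|q^{-bn}$, and for one of the given encoders $f$ put
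$$
T_{OO'}:=\frac{|O\cap f^{-1}(O')|}{\sqrt{|O||O'|}}.
$$

This is the Bhattacharyya coefficient $\sum\sqrt{\nu\nu'}$ of the uniform laws $\nu$ on $O$ and $\nu'$ on $f^{-1}(O')$. For nonzero $\lambda\in\mathbb F_q^b$, the map $X\mapsto\lambda X$ sends these laws to the uniform laws on $S_i$ and $f^{-1}(S_j)$, for some $i,j\ge1$. The coefficient cannot decrease under a map, so $T_{OO'}\le T_{ij}(f)$. Applying Theorem 3.1 and taking the geometric mean over $\lambda$, we get
$$
T_{OO'}\le Kn\,e^{-ch(\Delta_O+\Delta_{O'})},\qquad
\Delta_O:=\sum_{\lambda\ne0}\rho_{\mathrm{wt}(\lambda X)}^2\quad(X\in O).
$$

By Parseval's identity, $\Delta_O$ is the $\chi^2$-divergence from uniform of one column of a uniform matrix in $O$. It bounds the corresponding relative entropy. The standard estimate for type classes [11] therefore gives $\pi_O\ge(n+1)^{-q^b}e^{-n\Delta_O}$. Hence
$$
T_{OO'}\le n^K(\pi_O\pi_{O'})^\gamma,\qquad \gamma:=ch/n\le1/4. \tag{11}
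$$

The rest is the usual iteration of a hypercontractive estimate (cf. [12]). Take all norms with respect to the measure $(\pi_O)$. One round has the Markov operator
$$
(Pg)(O)=\sum_{O'}T_{OO'}\sqrt{\pi_{O'}/\pi_O}\;g(O').
$$
By (11), $|(Pg)(O)|\le n^K\pi_O^{\gamma-1/2}\|g\|_2$, and so $\|P\|_{2\to2/(1-2\gamma)}\le n^{K_1}$ for a constant $K_1$. Since $\|P\|_{\infty\to\infty}\le1$, the Riesz–Thorin theorem gives
$$
\|P\|_{r\to r/(1-2\gamma)}\le n^{2K_1/r}\qquad(r\ge2).
$$
Also $\|g\|_\infty\le q^{bn/r}\|g\|_r$. A product of $m$ such operators thus has $2\to\infty$ norm at most
$$
n^{K_1/(2\gamma)}\,q^{bn(1-2\gamma)^m/2}.
$$
The adjoint of $P$ is the operator of $f^{-1}$, so the same bound holds for the $1\to2$ norm.

Finally, $\alpha_b(F)$ is the $1\to\infty$ norm of the product of all $t$ operators. Take $m=\lfloor t/2\rfloor$ and multiply the two bounds. If $t$ is odd, the remaining operator is a contraction. ∎

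Combining this with Proposition 2.4 determines the whitening time up to a constant factor.

**Corollary 4.2.** *Let $0<\epsilon<1$. Every encoder $f$ with $d_E(f)\ge K\ln n$ satisfies*
$$
(1-\epsilon)\frac n{d_E(f)}\le\tau_\epsilon(f)\le K\frac n{d_E(f)} .
$$

Only the lower bound uses the alternation of $f$ and $f^{-1}$. When the transposes are also controlled, the same order of rounds replaces $q^{\epsilon n}$ by a constant.

**Theorem 4.3.** *Let $0<\epsilon<1$, and let $F$ be the concatenation of encoders $f_1,\dots,f_t$ with $d_E^*(f_l)\ge h\ge K\ln n$. If $t\ge Kn/h$, then*
$$
\alpha_1(F)\le\kappa_q+\epsilon .
$$
*If $q\ge5$, then for every $t\ge1$ and all nonzero $x,y$,*
$$
\Big|\Pr\{F(x)=y\}-\frac1{q^n-1}\Big|\le q^{-cht}.
$$

*Proof.* Write $T_l=T(f_l)$. By Theorem 3.4,
$$
(T_l)_{ij}\le(\kappa_q+\epsilon/2)u_iu_j+\delta/n,\qquad\delta:=e^{-ch}\le\epsilon/162. \tag{12}
$$
Fix $i$, and let $v_m$ be the $i$th row of $T_1\cdots T_m$ divided by $u_i$. This vector is nonnegative and satisfies $v_mu=1$. By (12), its Euclidean norm obeys
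$$
\|v_{m+1}\|\le4+\delta\|v_m\|,\qquad\|v_0\|\le q^{n/2}.
$$
Hence $\|v_m\|\le9$ once $m\ge n\ln q/(2ch)$.

The same argument applies to columns. So if $t\ge Kn/h$, we can choose $m$ such that both $v_m$ and the vector $v'$, the $j$th column of $T_{m+2}\cdots T_t$ divided by $u_j$, have norm at most $9$. By (1) and (12), all $x\in S_i$ and $y\in S_j$ satisfy
$$
q^n\Pr\{F(x)=y\}=v_mT_{m+1}v'\le\kappa_q+\epsilon/2+81\delta\le\kappa_q+\epsilon .
$$

For $q\ge5$, use $T_1\cdots T_t-\Pi=(T_1-\Pi)\cdots(T_t-\Pi)$, Corollary 3.5, and (1). ∎

In particular, suppose that $d_E^*(f)$ is at least a fixed fraction of $n$. For large $n$, a bounded number of copies of $f$ is then white up to a constant factor. By Proposition 2.2, their concatenation has entropy distance $n-O(\log n)$ with high probability, which is optimal up to the logarithmic term [1].

We close this section with two examples. The first shows that the constants $\kappa_q$ are optimal. For $q\ge5$ this is immediate, since always $\alpha_1(F)\ge1$.

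**Example 4.4.** Let $n$ be large and even. For $q=2,3,4$, respectively, put
$$
Q(x)=\sum_{a<a'}x_ax_{a'},\qquad Q(x)=\sum_ax_a^2,\qquad Q(x)=\sum_ax_a^3 .
$$
The first two are nondegenerate quadratic forms, and the third is a nondegenerate Hermitian form. Each depends only on $\mathrm{wt}(x)$ and takes $\kappa_q$ values, each on $(1+o(1))q^n/\kappa_q$ vectors.

By Witt's theorem [13], the isometry group $\Gamma$ of $Q$ is transitive on the nonzero vectors with a given value of $Q$. The group of transposes is conjugate to $\Gamma$ by the Gram matrix. So for uniform $f\in\Gamma$, both $f$ and $f^{\mathsf T}$ are white up to a factor $4$. By Proposition 2.2, some $f\in\Gamma$ has
$$
d_E^*(f)\ge n-2\log_qn-4 .
$$
Every concatenation $F$ of copies of $f$ and $f^{-1}$ preserves $Q$, so $\alpha_1(F)\ge\kappa_q-o(1)$ for any number of rounds. Also $\sigma(f)=1$, so Corollary 3.5 fails for $q\le4$.

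The second example shows that the hypothesis on the transposes cannot be dropped from Theorem 4.3.

**Example 4.5.** Let $n=2m$ and $f(x',x'')=(x',\,x'B+x''B')$, where $B$ and $B'$ are $m\times m$ matrices and $B'$ is invertible. For independent uniform choices of $B$ and $B'$, we have $\Pr\{f(x)=y\}\le2q^{-m}$ whenever $x\ne0$. By Proposition 2.2, we can fix a choice with
$$
d_E(f)\ge n/2-2\log_qn-2.
$$

Let $F$ be the concatenation of $t$ copies of $f$. Let $L$ count the output coordinates that, traced backward, are copied in every round. Then $\mathbb EL=n2^{-t}$, and $F^{\mathsf T}$ preserves the weight of every vector supported on these coordinates.

Take independent $X,Y\in V$ with independent coordinates, each equal to $0$ with probability $q^{-1/2}$ and otherwise uniform on the nonzero elements. With $\rho=1/(\sqrt q+1)$, Fourier inversion gives
$$
\Pr\{F(X)=Y\mid F\}=q^{-n}\sum_{\xi\in V}\rho^{\mathrm{wt}(\xi)+\mathrm{wt}(F^{\mathsf T}(\xi))}\ge q^{-n}(1+\rho^2)^L .
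$$
On the other hand, separating the event $X=0$ gives $\Pr\{F(X)=Y\}\le q^{-n}(1+\alpha_1(F))$. By Jensen's inequality,
$$
\alpha_1(F)\ge(1+\rho^2)^{n2^{-t}}-1 .
$$
Thus $\Omega(\log n)$ rounds are needed even for a polynomial factor. By Theorem 4.1, $O(\log n)$ rounds suffice for such a factor.

## 5 Conclusion

We have shown that entropy distance measures how fast an invertible encoder produces whiteness. Above a logarithmic threshold, the whitening time is of order $n/d_E(f)$. If the transpose is equally good, the same order of rounds gives whiteness up to $\kappa_q+\epsilon$, and the constants $\kappa_2,\kappa_3,\kappa_4$ are attained by isometries of three classical forms.

We have not tried to optimize $c$ and $K$. Encoders below the logarithmic threshold, such as the accumulator, are not covered by Corollary 4.2. For repeated copies of $f$ without its inverse, we have proved the upper bounds but no matching lower bound valid for every $f$.

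## Appendix A: A Lemma

The following inequality says that a sum of independent random codewords is rarely sparse. Its decomposition into spread pieces adapts the sunflower argument of Erdős and Rado [14]; see also [15].

**Lemma A.1.** *Let $C\subseteq V$ be a nonempty set, not necessarily linear, with minimum distance at least $D$. Let $k,m$ be positive integers with $mD\ge8k$, and let $Y_1,\dots,Y_m$ be independent and uniform on $C$. For every $y\in V$,*
$$
\Pr\{\mathrm{wt}(y+Y_1+\cdots+Y_m)\le k\}\le(m+1)e^{55qk}|C|^{-1/2}.
$$

*Proof.* Denote the event by $\mathcal E$. Put $R=|C|^{1/(2k)}$ and $\Phi(r)=(Rk)^r/r!$, so that $\Phi(r)\ge1$ for $0\le r\le k$.

We remove words from $C$ in stages. Call a sphere with any center and radius $r\le k$ *crowded* if it contains more than $\Phi(r)$ remaining words. While a crowded sphere exists, choose one of least radius and remove its remaining words as one *piece*. A piece has at least two words, so its radius satisfies $D/2\le r\le k$.

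Let $Z$ be a uniform word of a piece of radius $r$, minus the center. Let $U$ be a set of coordinates with $1\le|U|\le r$. The words for which $Z$ has prescribed nonzero values on $U$ lie on a sphere of radius $r-|U|$, which was not crowded when the piece was chosen. Hence
$$
\Pr\{U\subseteq\operatorname{supp}Z\}\le(q-1)^{|U|}\frac{\Phi(r-|U|)}{\Phi(r)}\le\Big(\frac{qr}{Rk}\Big)^{|U|}. \tag{13}
$$
The final bound holds trivially for all other $U$.

When the process stops, every ball of radius $k$ contains at most $\sum_{r\le k}\Phi(r)\le(eR)^k$ leftover words. Conditioning on the other summands gives
$$
\Pr\{\mathcal E,\ Y_l\text{ is a leftover word}\}\le(eR)^k/|C|=e^k|C|^{-1/2}. \tag{14}
$$

Now condition on each $Y_l$ lying in a specified piece, of radius $r_l$. Since $\sum_lr_l\ge4k$ and $r_l\le k$, there is $m'$ with
$$
4k\le r_1+\cdots+r_{m'}\le5k.
$$
Condition also on $Y_l$ for $l>m'$. The sum becomes $y'+Z_1+\cdots+Z_{m'}$, where $y'$ is fixed and the $Z_l$ are independent, have weights $r_l$, and satisfy (13). We may assume $\mathrm{wt}(y')\le6k$, since otherwise $\mathcal E$ is impossible.

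Let $U_l$ be the union of the supports of $y',Z_1,\dots,Z_{l-1}$, so that $|U_l|\le11k$. Put $N_l=|U_l\cap\operatorname{supp}Z_l|$ and $N=\sum_lN_l$. At least $4k-2N$ coordinates lie in the support of exactly one $Z_l$ and outside that of $y'$. Thus $\mathcal E$ implies $N\ge k$. By (13),
$$
\mathbb E\big[(1+R)^{N_l}\mid Z_1,\dots,Z_{l-1}\big]
=\sum_{U\subseteq U_l}R^{|U|}\Pr\{U\subseteq\operatorname{supp}Z_l\}
\le(1+qr_l/k)^{11k}\le e^{11qr_l}.
$$
Therefore $\mathbb E(1+R)^N\le e^{55qk}$. By Markov's inequality, the conditional probability of $\mathcal E$ is at most $e^{55qk}R^{-k}=e^{55qk}|C|^{-1/2}$. Adding (14) for $l=1,\dots,m$ completes the proof. ∎

## Appendix B: Proofs for Section 2

*Proof of Proposition 2.2.* For (1), sum $\Pr\{F(x)=y\}\le\alpha q^{-n}$ over nonzero $x\in C$ and $y\in S_i$. For (2), sum it over the pairs of nonzero vectors with $s_{\mathrm{wt}(x)}s_{\mathrm{wt}(y)}<q^h$. There are at most $n^2q^h$ such pairs. ∎

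*Proof of Proposition 2.4.* A uniform monomial map makes a vector uniform on its sphere. So, as in [3], the successive weights form a Markov chain with transition probabilities $A_{ij}(f_l)/s_i=T_{ij}(f_l)\sqrt{s_j/s_i}$. This gives (1).

Let $h=d_E(f)$ be attained at weights $i,j$, so that $T_{ij}(f)\ge q^{-h/2}$ and $s_i\le q^h$. Consider the alternating concatenation with even $t\ge2$. Keeping only the path $i,j,i,\dots,j,i$ in (1), we find for $x\in S_i$ that
$$
\Pr\{F(x)=x\}\ge q^{-th/2-h}\ge q^{-th}.
$$
Hence $\alpha_1(F)\le q^{\epsilon n}$ forces $th\ge(1-\epsilon)n$. ∎
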